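\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Neff}{\mathcal{N}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\setlist[enumerate]{label={(\alph*)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{bem}[thm]{Remark}
\newtheorem{bsp}[thm]{Example}

\title{\textbf{Universal Efficiency and Sharp Risk Bounds for Localized Gaussian Process Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

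\begin{abstract}\noindent
On large data sets, Gaussian process regression is often replaced by many small regressions on local parts of the sample. We determine how much accuracy this costs, for Mat\'ern kernels of every smoothness and for every input distribution on a cube in $\R^d$. Let $\Risk_n^*$ be the risk of the full Gaussian process. Any system of $B$ overlapping experts adds at most $CB/n$ to this risk. Using $m$ nearest neighbours adds at most $C\log(m)/m$. The logarithm is needed in general and disappears for regular distributions. For $d\ge2$, suitable disjoint cells with about $m$ points add at most $C(m^{-1/d}(\Risk_n^*)^{1-1/d}+1/m)$, and no partition does better for uniform inputs. As a consequence, nearest neighbour Gaussian process regression attains the minimax rate on H\"older classes of every order, which was known only up to order one.
\end{abstract}

\section{Introduction}

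The subject of this paper is the statistical cost of localization in Gaussian process (GP) regression and in the equivalent method of kernel ridge regression. A general account of these methods is given by Rasmussen and Williams (2006). Their direct implementation needs of the order of $n^3$ operations for $n$ observations. A common remedy is to predict at a point from nearby observations only. These may be the observations in a cell of a partition, those in several overlapping regions, or the nearest neighbours of the point.

How much larger is the risk of such a predictor than that of the full GP? Existing theory gives consistency, worst-case learning rates up to constants or logarithms, and finer comparisons for evenly spaced inputs. To our knowledge it was open whether small local problems can reproduce the risk of the full GP, including its leading constant, for an arbitrary input distribution. Such a distribution may have clusters and holes on all scales, or live on a manifold or a fractal, so that even the order of the optimal risk is unknown. For nearest neighbours, the optimal rate was open even for uniform inputs once the smoothness exceeds one, see Allison, Maciazek and Stephenson (2026).

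We answer these questions for Mat\'ern kernels. All upper bounds come from one inequality. If the observations outside a ball are discarded, the total leverage of the observations in the concentric ball of half the radius grows by at most a constant. This constant does not depend on the number or the position of the observations.

Section~\ref{gp} fixes the model, and Section~\ref{local} describes the local methods and earlier work on them. Section~\ref{results} states the results and Section~\ref{summary} concludes. All proofs are given in the appendices.

\section{Prerequisites}

\subsection{Gaussian process regression and effective dimension}\label{gp}

The input space is $\X:=[0,1)^d$, and $U(z,r)$ is the open Euclidean ball with centre $z$ and radius $r$. Fix a smoothness $\nu>0$ and an inverse length scale $\kappa_0>0$, and put $s:=\nu+d/2$. The Mat\'ern kernel $k$ is the reproducing kernel of the Sobolev space $H:=H^s(\R^d)$ with the norm
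$$\|g\|_H^2:=\int(\kappa_0^2+|\omega|^2)^s\,|\hat g(\omega)|^2\,d\omega,$$
where $\hat g$ is the unitary Fourier transform. Other amplitudes of the kernel amount to a rescaling of the responses. We write $k_0:=k(x,x)$.

Let $Z$ be a centred Gaussian process with covariance $k$, and let $X,X_1,\ldots,X_n$ have a common distribution $\mu$ on $\X$. We observe the pairs $(X_i,Y_i)$ with $Y_i=Z(X_i)+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ and $\sigma>0$. The process, the inputs and the errors are all independent. The risk of a predictor $\tilde f$ is $\Risk(\tilde f):=\E(\tilde f(X)-Z(X))^2$. For $I\subset\{1,\ldots,n\}$ let $f_I$ be the posterior mean given the observations with index in $I$, and let $f^{full}$ be the posterior mean given all of them. The latter attains the Bayes risk $\Risk_n^*$, and every predictor satisfies
\begin{equation}\label{pyth}
\Risk(\tilde f)-\Risk_n^*=\E\bigl(\tilde f(X)-f^{full}(X)\bigr)^2 .
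\end{equation}

It is convenient to encode a design by a finite Borel measure $V$ on $\X$. Let $H_V$ be the space $H$ with the squared norm
$$Q_V(g):=\|g\|_H^2+\int g^2\,dV,$$
and let $k_V$ be its reproducing kernel. With $T_V:=\int k(\cdot,x)\otimes k(\cdot,x)\,dV(x)$ acting on $H$, we put
$$v_V(x):=k_V(x,x)=\sup\{g(x)^2: Q_V(g)\le1\},\qquad \Neff(V):=\int v_V\,dV=\tr T_V(\mathrm{Id}+T_V)^{-1}.$$
Thus $v_V$ decreases and $\Neff(V)$ increases with $V$. Moreover, $\Neff(V)\le\sum_b\Neff(V|_{\X_b})$ for every partition $(\X_b)$ of $\X$.

Two choices of $V$ are of interest. For $V=\mu/\lambda$, the number $\Neff(V)$ is the effective dimension of kernel ridge regression with regularization parameter $\lambda$. For $V_I:=\sigma^{-2}\sum_{i\in I}\delta_{X_i}$, the kernel $k_{V_I}$ is the posterior covariance, $\Neff(V_I)$ is the sum of the leverages, and
\begin{equation}\label{weights}
f_I(x)=\sigma^{-2}\sum_{i\in I}k_{V_I}(x,X_i)\,Y_i .
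\end{equation}

Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $d$, $k$ and $\sigma$. In particular they do not depend on $\mu$, $V$ or $n$. We call $\mu$ \emph{regular of dimension $d_\mu>0$} if $\mu(U(x,r))/r^{d_\mu}$ is bounded above and away from zero for $x\in\supp\mu$ and $0<r\le1$. Examples are densities on $\X$ which are bounded above and away from zero, and such densities on compact submanifolds. In statements about regular distributions, the constants may also depend on $d_\mu$ and on these two bounds.

\subsection{Localized predictors and regionalization}\label{local}

Several lines of work deal with local kernel methods. Meister and Steinwart (2016) and Hamm and Steinwart (2022) derive learning rates for Gaussian kernels on partitions. Szab\'o, Hadji and van der Vaart (2023) obtain posterior contraction rates for spatially distributed GPs. Dumpert (2017) proves universal consistency of support vector machines on overlapping regions. These results do not compare the local and the global risk at a given distribution.

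For partitions, this comparison is governed by the sum of the local effective dimensions. Tandon, Si, Ravikumar and Dhillon (2016) and M\"ucke (2019) assume, in their respective normalizations, that such a sum is comparable to a global effective dimension. Carratino, Vigogna, Calandriello and Rosasco (2021) bound the sum by means of the angles between the feature spaces of the cells, which then have to be controlled.

Nearest neighbour GP regression is analysed by Allison et al.\ (2026). They prove universal consistency and, for $q$-H\"older regression functions with $q\le1$, the minimax rate. For $q>1$ they give experimental evidence. In spatial statistics, the small influence of distant data is called the screening effect, see Stein (2002, 2011). Sch\"afer, Katzfuss and Owhadi (2021) and Kang, Sch\"afer, Guinness and Katzfuss (2024) establish strong quantitative forms of it for exact observations at homogeneously spaced sites, with integer $s$ and boundary conditioning.

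We study three predictors.

\paragraph{Overlapping regions.} Let $z_b\in[0,1]^d$ and $r_b>0$ for $b=1,\ldots,B$. Consider fixed Borel sets $\X_b\subset\X$ and measurable weights $w_b\ge0$ such that
\begin{itemize}
\item[\textbf{(R)}] $\X\cap U(z_b,2r_b)\subset\X_b$,
\item[\textbf{(W)}] $w_b=0$ outside $U(z_b,r_b)$, and $\sum_b w_b=1$ holds $\mu$-almost everywhere.
\end{itemize}
The weights may depend on the data in any way. If $f_b$ is the posterior mean given the observations in $\X_b$, we put $f^{comp}:=\sum_b w_bf_b$. This form of composition, and the convexity step in its analysis, are those of Dumpert (2017).

\paragraph{Nearest neighbours.} We put $f^{nn}_m(x):=f_{I(x)}(x)$, where $I(x)$ indexes the $m$ inputs closest to $x$. Ties are broken by independent uniform random marks attached to the inputs.

\paragraph{Disjoint cells.} For a finite Borel partition $\mathcal P=(\X_b)$ of $\X$ we put $f^{\mathcal P}:=\sum_b\Ind_{\X_b}f_b$. We shall use the following regionalization. Let $\gamma:=\frac12(10\sqrt d)^{-d}$ and $B\ge1$, and let $\pi$ be a probability measure on $\X$ whose atoms have mass less than $\gamma/B$. Start with the single cell $\X$, and split every cell $A$ with $\pi(A)>1/B$ as follows.
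\begin{itemize}
\item[\textbf{(S1)}] Among the smallest half-open dyadic cubes $D\subset\X$ with $\pi(A\cap D)\ge\gamma\pi(A)$, take the first in lexicographic order. Let $z$ be its centre and $r$ its diameter.
\item[\textbf{(S2)}] Draw $t$ uniformly from $[r,2r]$, independently of everything else. Replace $A$ by $A\cap U(z,t)$ and $A\setminus U(z,t)$.
\end{itemize}
A smallest cube exists by the condition on the atoms. The ball $U(z,2r)$ meets at most $1/(2\gamma)$ dyadic cubes of the next generation. Hence $\gamma\le\pi(A\cap U(z,t))/\pi(A)\le1/2$, and the procedure ends with a partition $\mathcal P(\pi,B)$ into at most $B/\gamma$ cells of $\pi$-mass at most $1/B$. Sphere separators are due to Miller, Teng, Thurston and Vavasis (1997). The random radius is used as in Har-Peled (2011), and the recursion resembles that of Frederickson (1987) for planar graphs.

\section{Results}\label{results}

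\subsection{Overlapping regions}

The first result says that each overlapping expert costs no more than the estimation of a bounded number of parameters.

\begin{thm}\label{overlap}
Let \textbf{(R)} and \textbf{(W)} hold. Then, for \textbf{all} distributions $\mu$ on $\X$ and all $n$,
$$\Risk(f^{comp})-\Risk_n^*\le C\,\frac Bn .$$
\end{thm}

\begin{bem}\label{rem}
\begin{enumerate}
\item The ratio $\Risk(f^{comp})/\Risk_n^*$ tends to one whenever $B=o(n\Risk_n^*)$. The radii may differ from each other by arbitrary factors.
\item If $\mu$ is regular, take a maximal $r$-separated subset of $\supp\mu$ as centres, with $r_b=r$ and $\X_b=\X\cap U(z_b,2r)$. Each expert then sees of the order of $m:=n/B$ observations on average, and the bound is $C/m$.
\item The order $1/m$ is optimal for bounds that are uniform in $n$. The test function $k(\cdot,x)/k_0$ gives $v_{V_I}(x)\ge(1/k_0+|I|/\sigma^2)^{-1}$, whereas $\Risk_n^*\to0$.
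\item The upper bounds of this paper have a consequence outside the Gaussian model. Suppose that $\tilde f(x)-f^{full}(x)=\sum_ia_iY_i$ with coefficients that do not depend on the responses. Given the inputs, this difference has second moment $\|\sum_ia_ik(\cdot,X_i)\|_H^2+\sigma^2\sum_ia_i^2$. If instead the regression function is a fixed $f\in H$ and the errors are independent and centred with variance at most $\sigma_1^2$, the second moment is larger by at most the factor $\max\{\|f\|_H^2,\sigma_1^2/\sigma^2\}$.
\end{enumerate}
\end{bem}

\subsection{Nearest neighbours}

\begin{thm}\label{nn}
Let $2\le m\le n$.
\begin{enumerate}
\item For \textbf{all} distributions $\mu$ on $\X$, we have $\Risk(f_m^{nn})-\Risk_n^*\le C\log(m)/m$.
\item If $\mu$ is regular, then $\Risk(f_m^{nn})-\Risk_n^*\le C/m$.
\item Let $\nu=1/2$. For every large $m$ and $n=2m$ there is a distribution $\mu$ with $\Risk(f_m^{nn})-\Risk_n^*\ge c\log(m)/m$.
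\end{enumerate}
\end{thm}

The next statement needs no Gaussian assumption, and $\kappa_0$ and $\sigma$ are merely fixed tuning parameters in it. We call $f:\R^d\to\R$ \emph{$q$-H\"older} if its derivatives up to order $p:=\lceil q\rceil-1$ are bounded and those of order $p$ are H\"older continuous with exponent $q-p$.

\begin{cor}\label{minimax}
Let $\mu$ be regular of dimension $d_\mu$, and let $f$ be $q$-H\"older with $0<q\le\nu$. Let the pairs $(X_i,Y_i)$ be i.i.d.\ with $X_i\sim\mu$, $\E[Y_i|X_i]=f(X_i)$ and $\mathrm{Var}(Y_i|X_i)\le\sigma_1^2$. Then, for $n\ge2$ and $m=\lceil n^{2q/(2q+d_\mu)}\rceil$,
$$\E\bigl(f^{nn}_m(X)-f(X)\bigr)^2\le C\,n^{-2q/(2q+d_\mu)},$$
where $C$ also depends on $q$, $\sigma_1$ and the H\"older norm of $f$.
\end{cor}

For uniform inputs this is the minimax rate of Stone (1982). It settles the case $q>1$ left open by Allison et al.\ (2026). Their predictor carries an additional factor $1+O(1/m)$, which does not affect the bound.

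\subsection{Disjoint cells}

Without overlap, localization can still be asymptotically free for every input distribution, but the cost has a different order.

\begin{thm}\label{part}
Let $d\ge2$ and $\mathcal P(\pi,B)=(\X_b)$.
\begin{enumerate}
\item For \textbf{all} finite measures $V$ on $\X$,
$$\E\sum_b\Neff(V|_{\X_b})\le\Neff(V)+C\bigl(B^{1/d}\,\Neff(V)^{1-1/d}+B\bigr).$$
\item For \textbf{all} distributions $\mu$ on $\X$ and all $n$,
$$\E\,\Risk\bigl(f^{\mathcal P(\pi,B)}\bigr)-\Risk_n^*\le C\,\Delta,\qquad \Delta:=\Bigl(\frac Bn\Bigr)^{1/d}(\Risk_n^*)^{1-1/d}+\frac Bn .$$
\item Let $\mu$ be uniform on $\X$, let $n$ be large and $3\le B\le n^{d/(2\nu+d)}$. Then \textbf{every} fixed partition $\mathcal P$ into cells of volume at most $1/B$ satisfies $\Risk(f^{\mathcal P})-\Risk_n^*\ge c\,\Delta$.
\end{enumerate}
The expectations in (a) and (b) refer to the radii in \textbf{(S2)}.
\end{thm}

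\begin{bem}
\begin{enumerate}
\item The regionalization uses neither the kernel nor the regularization parameter, and $\pi$ only serves to balance the cells. In (b) one may take $\pi=\mu$ or the empirical measure of an independent unlabelled sample, subject to the condition on the atoms. In (a), both $\pi$ and $V$ may be built from the training inputs.
\item For $V=\mu/\lambda$ and $B=o(\Neff(V))$, the local effective dimensions add up to $(1+o(1))\Neff(V)$ in expectation. Equivalent norms change effective dimensions only by constant factors. So the expected sum is $O(\Neff(V)+B)$ for every kernel whose reproducing kernel Hilbert space is $H^s(\R^d)$ with an equivalent norm.
\end{enumerate}
\end{bem}

\begin{bsp}
Let $\mu$ be uniform, $d=2$ and $\nu=3/2$, so that $\Risk_n^*$ is of order $n^{-3/5}$. Allow about $m=n^{4/5}$ observations in each local problem. The relative excess risk is $O(n^{-1/5})$ for overlapping regions and for nearest neighbours. For the best partition it is of exact order $n^{-1/10}$.
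\end{bsp}

\section{Summary}\label{summary}

For Mat\'ern kernels, local regressions reproduce the risk of the full Gaussian process under every input distribution on a cube, once their size $m$ is somewhat larger than $1/\Risk_n^*$. A size of this order is necessary. An overlapping expert costs a bounded number of degrees of freedom, whereas disjoint cells pay for their boundaries. The comparisons with $\Risk_n^*$ refer to the Gaussian model, and Corollary~\ref{minimax} covers fixed regression functions under regular designs. We have not tried to control the dependence of the constants on the dimension.

\appendix

\section{Proofs}

Throughout, $\Pi$ is the space of polynomials of degree less than $s$, and $\alpha:=\frac12\min\{\nu,1\}$. All balls to which the lemmas are applied have radius $r\le2\sqrt d$.

The substitution $\tilde g(y):=r^{-\nu}g(z+ry)$ maps $U(z,r)$ to the unit ball. It turns $\|g\|_H^2$ into
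$$a(\tilde g,\tilde g):=\int(\kappa^2+|\omega|^2)^s\,|\hat{\tilde g}(\omega)|^2\,d\omega,\qquad \kappa:=\kappa_0r,$$
and it turns $V$ into another finite measure. The properties of the form $a$ that we need are collected in Lemma~\ref{operator}.

\begin{lem}\label{poly}
For every ball $U(z,r)$ there is a continuous linear map $J:H\to\Pi$ such that $e:=g-Jg$ satisfies, for all $x,y\in U(z,2r)$,
$$|e(x)|\le Cr^\nu\|g\|_H,\qquad |e(x)-e(y)|\le Cr^{\nu-\alpha}|x-y|^\alpha\|g\|_H .$$
\end{lem}

\begin{proof}
Rescale, and use Lemma~\ref{operator}(b) and the embedding of $H^s$ into $C^\alpha$.
\end{proof}

For $A\subset\R^d$, let $P_A$ be the orthogonal projection in $H_V$ whose null space consists of the functions that vanish on $A$. In particular, $P_Ag=g$ on $A$. We write $\|\cdot\|_{S_p}$ for the Schatten norms, so $\|\cdot\|_{S_2}$ is the Hilbert--Schmidt norm.

The next lemma bounds the dependence between a ball and the exterior of its double under every posterior. Iterated Caccioppoli inequalities of the kind used here are known from hierarchical matrices, see Bebendorf and Hackbusch (2003) and, for the fractional Laplacian, Karkulik and Melenk (2019). The point for us is that $V$ cancels.

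\begin{lem}\label{key}
For all finite measures $V$ and all balls, $\|P_{U(z,r)}P_{U(z,2r)^c}\|_{S_2}^2\le C$.
\end{lem}

\begin{proof}
Rescale to $z=0$ and $r=1$, and write $Q(g,g')=a(g,g')+\int gg'\,dV$ for the inner product. We use $L$, $J$, $g_\lo$ and $g_\hi$ from Appendix~\ref{about}. The range $\mathcal H$ of $P_{U(0,2)^c}$ consists of the functions $\varphi$ with
\begin{equation}\label{harm}
Q(\varphi,g)=0\quad\text{for all $g\in H^s$ that vanish outside $U(0,2)$.}
\end{equation}
The closed subspace $\mathcal H':=\mathcal H\cap\ker J$ has codimension at most $\dim\Pi$ in $\mathcal H$.

Fix $\chi_0,\ldots,\chi_d\in C_c^\infty(U(0,2))$ with values in $[0,1]$, such that $\chi_j=1$ near $\supp\chi_{j+1}$ and $\chi_d=1$ on $U(0,1)$. Define $A_j:\mathcal H'\to H_V$ by $A_j\varphi:=\chi_j\varphi$. Since $P_{U(0,1)}\varphi=P_{U(0,1)}(\chi_d\varphi)$, the quantity to be bounded is at most $\dim\Pi+\|A_d\|_{S_2}^2$. We show by induction that
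\begin{equation}\label{induct}
\|A_j\|_{S_{2d/j}}\le C,\qquad j=0,\ldots,d,
\end{equation}
where $S_\infty$ stands for the operator norm.

For $\varphi\in\mathcal H'$, Lemma~\ref{operator}(b) gives $\|\chi_0\varphi\|_{H^s}^2\le Ca(\varphi,\varphi)$. Also $\int\chi_0^2\varphi^2dV\le\int\varphi^2dV$. This proves \eqref{induct} for $j=0$.

Now let $j<d$ and $\zeta:=\chi_{j+1}$. We subtract \eqref{harm} with $g=\zeta^2\varphi$ from $Q(\zeta\varphi,\zeta\varphi)$. The integrals with respect to $V$ cancel, and $\zeta\chi_j=\zeta$ gives
$$Q(\zeta\varphi,\zeta\varphi)=a(\zeta\varphi,\zeta\varphi)-a(\varphi,\zeta^2\varphi)=\bigl\langle[L,\zeta](\chi_j\varphi)-F_j\varphi,\ \zeta\varphi\bigr\rangle,$$
where $F_j\varphi:=\zeta L((1-\chi_j)\varphi)$ and the bracket pairs $H^{-s}$ with $H^s$. Parts (a) and (c) of Lemma~\ref{operator} yield
\begin{equation}\label{cacc}
\|A_{j+1}\varphi\|_{H_V}\le C\|A_j\varphi\|_{H^{s-1}}+C\|F_j\varphi\|_{L^2}.
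\end{equation}
To treat the last term, write
$$F_j\varphi=\zeta L\bigl((1-\chi_j)\varphi_\hi\bigr)+\zeta L\varphi_\lo-\zeta L(\chi_j\varphi_\lo).$$
Each summand has $H^d$-norm at most $Ca(\varphi,\varphi)^{1/2}$. For the first this follows from parts (d) and (b) of Lemma~\ref{operator}, and for the second from (b). For the third, (b) and $J\varphi=0$ bound $\|\chi_j\varphi_\lo\|_{H^{d+2s}}$.

On functions supported in $U(0,2)$, the embedding $H^t\to H^{t-u}$ with $u>0$ has $i$-th singular value $O(i^{-u/d})$, as one sees from Fourier series on a larger cube. Hence the embedding $H^s\to H^{s-1}$ lies in $S_{2d}$, and $F_j:\mathcal H'\to L^2$ has $S_2$-norm at most $C$. By \eqref{cacc}, the singular values of $A_{j+1}$ are at most $C$ times those of $\varphi\mapsto(A_j\varphi,F_j\varphi)\in H^{s-1}\oplus L^2$. Lemma~\ref{operator}(a), H\"older's inequality for Schatten norms (Simon, 2005, Chapter~2) and $2d/(j+1)\ge2$ now give
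$$\|A_{j+1}\|_{S_{2d/(j+1)}}\le C\|A_j\|_{S_{2d/j}}+C .$$
This proves \eqref{induct}.
\end{proof}

\begin{lem}\label{discard}
Let $A$ and $A'$ be the sets $U(z,r)$ and $U(z,2r)^c$, in either order. If $V'\le V$ and $V-V'$ is concentrated on $A'$, then
$$\int_A(v_{V'}-v_V)\,dV\le C .$$
\end{lem}

\begin{proof}
We take the projections in $H_{V'}$. Let $(\varphi_i)$ be an orthonormal basis of the range of $P_{A'}$. On the functions that vanish on $A'$ we have $Q_V=Q_{V'}$. Restricting the supremum that defines $v_V(x)$ to these functions gives $v_V(x)\ge v_{V'}(x)-\sum_i\varphi_i(x)^2$. On $A$ we have $V=V'$ and $\varphi_i=P_A\varphi_i$. Therefore
$$\int_A(v_{V'}-v_V)\,dV\le\sum_i\int_A(P_A\varphi_i)^2\,dV'\le\sum_iQ_{V'}(P_A\varphi_i)=\|P_AP_{A'}\|_{S_2}^2 .$$
The right-hand side is symmetric in $A$ and $A'$, so Lemma~\ref{key} applies.
\end{proof}

To pass to the risk, put $X_0:=X$, $V_n:=V_{\{1,\ldots,n\}}$ and $V^+:=V_{\{0,\ldots,n\}}$. Conditionally on the inputs,
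\begin{equation}\label{excess}
\E\bigl(f_I(x)-f^{full}(x)\bigr)^2=v_{V_I}(x)-v_{V_n}(x)\ge\sigma^{-2}\sum_{1\le i\le n,\ i\notin I}k_{V_n}(x,X_i)^2 .
\end{equation}
The equality is Pythagoras' theorem. The inequality keeps only the contribution of the errors $\varepsilon_i$, $i\notin I$, in \eqref{weights}.

\begin{lem}\label{loo}
Consider a rule which selects a set of training indices from the inputs and the marks, and which treats the training points symmetrically. Let $I_i$ be the set selected when $X_i$ is the test point and the other $n$ inputs form the training sample. Put $W_i:=V_{I_i\cup\{i\}}$. Then, for every Borel set $A$,
$$\E\,\Ind_A(X)\bigl(f_{I_0}(X)-f^{full}(X)\bigr)^2\le\frac Cn\,\E\sum_{i=0}^n\Ind_A(X_i)\bigl(v_{W_i}(X_i)-v_{V^+}(X_i)\bigr).$$
Moreover, $c\,n\Risk_n^*\le\E\,\Neff(V^+)\le C\,n\Risk_n^*$.
\end{lem}

\begin{proof}
An additional observation at $x$ changes the posterior variance at $x$ from $u\in[0,k_0]$ to $\sigma^2u/(\sigma^2+u)$. This map fixes $0$, and its derivative lies between $(1+k_0/\sigma^2)^{-2}$ and $1$. Both claims now follow from \eqref{excess}, from $\Risk_n^*=\E v_{V_n}(X)$, and from the exchangeability of $X_0,\ldots,X_n$.
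\end{proof}

\begin{lem}\label{bayes}
If $\mu$ is regular of dimension $d_\mu$, then $\Risk_n^*\le Cn^{-2\nu/(2\nu+d_\mu)}$.
\end{lem}

\begin{proof}
Let $D$ be a set of diameter at most $\delta\le1$, and take $J$ from Lemma~\ref{poly} for a ball of radius $\delta$ centred in $D$. An orthonormal basis $(e_i)$ of $\ker J$ satisfies $\sum_ie_i(x)^2\le C\delta^{2\nu}$ on $D$. It is completed to an orthonormal basis of $H$ by at most $\dim\Pi$ vectors. Since $T(\mathrm{Id}+T)^{-1}$ is dominated by both $\mathrm{Id}$ and $T$ for $T\ge0$, we get $\Neff(V|_D)\le\dim\Pi+C\delta^{2\nu}V(D)$.

The support of $\mu$ can be partitioned into $C\delta^{-d_\mu}$ such sets. So $\Neff(V^+)\le C(\delta^{-d_\mu}+n\delta^{2\nu})$ almost surely. Choose $\delta=n^{-1/(2\nu+d_\mu)}$ and use Lemma~\ref{loo}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{overlap}]
By \eqref{pyth}, convexity and \textbf{(W)},
$$\Risk(f^{comp})-\Risk_n^*\le\sum_{b=1}^B\E\,\Ind_{U(z_b,r_b)}(X)\bigl(f_b(X)-f^{full}(X)\bigr)^2 .$$
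If $r_b>\sqrt d$, then $\X_b=\X$ and the $b$-th term vanishes. Otherwise Lemma~\ref{loo} bounds it by
$$\frac Cn\,\E\int_{U(z_b,r_b)}\bigl(v_{V^+|_{\X_b}}-v_{V^+}\bigr)\,dV^+ .$$
By \textbf{(R)} and Lemma~\ref{discard}, the integral is at most $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nn}]
Let $\rho_i$ be the distance from $X_i$ to its $m$-th nearest neighbour among the other $n$ inputs, and put $e_i:=v_{W_i}(X_i)-v_{V^+}(X_i)$. By \eqref{pyth} and Lemma~\ref{loo}, the excess risk is at most $Cn^{-1}\E\sum_ie_i$.

Let $r<\sqrt d$ be an integer power of two. Among the points $X_i$ with $r<\rho_i\le2r$, choose a maximal $r/3$-separated set $G_r$. Each of these points $X_i$ lies in $U(z,r/3)$ for some $z\in G_r$. All inputs in $U(z,2r/3)$ are then closer to $X_i$ than $\rho_i$, so $W_i\ge V^+|_{U(z,2r/3)}$. Lemma~\ref{discard} gives
\begin{equation}\label{scale}
\sum_{i:\ r<\rho_i\le2r}e_i\le C\,|G_r| .
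\end{equation}
The closed balls of radius $2r$ around the points of $G_r$ have bounded overlap. Each contains more than $m$ inputs, and all of these inputs have $\rho_i\le4r$. Hence
\begin{equation}\label{count}
m\,|G_r|\le C\,|\{i:\rho_i\le4r\}|\le Cn .
\end{equation}

(a) Put $r_0:=m^{-1/(2\alpha)}$. The embedding of $H$ into $C^\alpha$ gives $\E(Z(x)-Z(y))^2\le C|x-y|^{2\alpha}$. If $\rho_i\le r_0$, comparison with the plain average of the $m$ neighbouring responses therefore shows $e_i\le\sigma^2/m+Cr_0^{2\alpha}\le C/m$. The remaining points belong to $O(\log m)$ values of $r$. By \eqref{scale} and \eqref{count}, each value contributes at most $Cn/m$.

(b) Now $\mu$ has no atoms, so all $\rho_i$ are positive almost surely. The lower regularity bound gives $|G_r|\le Cr^{-d_\mu}$. The upper bound and Markov's inequality give $\Prob(\rho_i\le4r)\le Cnr^{d_\mu}/m$. Together with \eqref{count},
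$$\E|G_r|\le C\min\bigl\{r^{-d_\mu},\ (n/m)^2r^{d_\mu}\bigr\}.$$
The sum of this bound over all powers of two is at most $Cn/m$, and \eqref{scale} proves the claim.

(c) Here $k(x,y)=k_0e^{-\kappa_0|x-y|}$. Let $K:=\lfloor\log_9m\rfloor$. For $j=1,\ldots,K$ let $\mu$ give mass $3^j/n$ to $x_j:=(3^{-j},0,\ldots,0)$, and put the remaining mass $1-O(m^{-1/2})$ at the origin.

Fix $5\le j\le K$. By Chebyshev's inequality, the following event has probability at least $1/2$ for large $m$: the origin is sampled at least $m$ times, and the numbers of observations at $x_j$ and at $x_{j-1}$ are within a factor two of their means. On this event, the prediction at $x_j$ uses no observation at $x_{j-1}$, because the origin is closer.

On a line, $Z$ is an Ornstein--Uhlenbeck process. So the posterior precision matrix $\Lambda$ of $(Z(x_1),\ldots,Z(x_K),Z(0))$ is tridiagonal and positive definite, with nonpositive entries off the diagonal. On our event, $\Lambda_{jj}$ and $\Lambda_{j-1,j-1}$ are at most $C3^j$, and $|\Lambda_{j,j-1}|\ge c3^j$. The Neumann series for the inverse of such a matrix around its diagonal converges and has nonnegative terms. Its first-order term shows
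$$k_{V_n}(x_j,x_{j-1})\ge\frac{|\Lambda_{j,j-1}|}{\Lambda_{jj}\Lambda_{j-1,j-1}}\ge c\,3^{-j}.$$
By \eqref{excess}, the expected excess at $x_j$ is at least $c\,3^{j}9^{-j}$. We multiply by $3^j/n$ and sum over $j$, which gives $c(K-4)/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{minimax}]
Condition on the inputs and on $X=x$. Write $f_m^{nn}(x)=\sum_{i\in I}a_iY_i$ with $I=I(x)$, and let $\rho$ be the distance to the $m$-th neighbour. The posterior variance in the Gaussian model is
$$u:=v_{V_I}(x)=\Bigl\|k(\cdot,x)-\sum_{i\in I}a_ik(\cdot,X_i)\Bigr\|_H^2+\sigma^2\sum_{i\in I}a_i^2 .$$
Let $g$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil q\rceil-1$, multiplied by a fixed function in $C_c^\infty$ that equals one on $\X$. Then $\|g\|_H\le C$, $g(x)=f(x)$, and $|f-g|\le C\rho^q$ at the neighbours. We decompose
$$f_m^{nn}(x)-f(x)=\Bigl(\sum_ia_ig(X_i)-g(x)\Bigr)+\sum_ia_i(f-g)(X_i)+\sum_ia_i\bigl(Y_i-f(X_i)\bigr).$$
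By the Cauchy--Schwarz inequality, the squares of the first two terms are at most $Cu$ and $Cum\rho^{2q}$. The third term has second moment at most $Cu$. So the risk is at most $C\,\E[u(1+m\rho^{2q})]$.

The number $u\le k_0$ does not depend on the responses. Theorem~\ref{nn}(b), Lemma~\ref{bayes} and $q\le\nu$ give $\E u\le\Risk_n^*+C/m\le C/m$. By regularity and the Chernoff bound, $\rho^{d_\mu}\le Cm/n$ outside an event of probability at most $e^{-m/4}$, and then $m\rho^{2q}\le C$. The risk is thus at most $C/m+Cme^{-m/4}\le C/m$.
\end{proof}

For Theorem~\ref{part} we first bound the cost of a single split.

\begin{lem}\label{cut}
Let $d\ge2$ and $r\le\sqrt d$, and let $t$ be uniform on $[r,2r]$. Put $V_1:=V|_{U(z,t)}$ and $V_2:=V-V_1$. Then
$$\E\bigl[\Neff(V_1)+\Neff(V_2)\bigr]\le\Neff(V)+C\bigl(1+\Neff(V)\bigr)^{1-1/d}.$$
\end{lem}

\begin{proof}
Put $e(x):=v_{V_1}(x)-v_V(x)$ on $U(z,t)$ and $e(x):=v_{V_2}(x)-v_V(x)$ elsewhere. Then $e\ge0$, and we have to bound $\E\int e\,dV$. Let $l\ge1$ be the least integer with $2^{ld}\ge1+\Neff(V)$. Put $\delta_j:=4r2^{-j}$, and let $S$ be the sphere bounding $U(z,t)$.

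\emph{Points outside $U(z,4r)$.} The measure $V-V_2$ is concentrated on $U(z,2r)$. By Lemma~\ref{discard}, these points contribute at most $C$.

\emph{Points of $U(z,4r)$ at distance more than $\delta_l$ from $S$.} Their distance from $S$ lies in $(\delta_j,\delta_{j-1}]$ for some $1\le j\le l$. For given $j$, this set is covered by $C2^{j(d-1)}$ balls of radius $\delta_j/2$ with centres in the set. The doubled balls do not meet $S$, so each ball contributes at most $C$ by Lemma~\ref{discard}. As $d\ge2$, the total is at most $C2^{l(d-1)}$.

\emph{Points of $U(z,4r)$ within distance $\delta_l$ of $S$.} Cover $U(z,4r)$ by a fixed grid of at most $C2^{ld}$ half-open cubes $D$ of diameter $\delta_l$. We claim that
\begin{equation}\label{crude}
\sum_D\Neff(V|_D)\le C\bigl(\Neff(V)+2^{ld}\bigr)\le C2^{ld}.
\end{equation}
Colour the cubes with a bounded number of colours such that the ball of radius $2\delta_l$ around the centre of a cube meets no other cube of its colour. Let $\tilde V$ be the restriction of $V$ to one colour. For each cube $D$ of that colour, Lemma~\ref{discard} applied to $V|_D\le\tilde V$ gives $\Neff(V|_D)\le\int_Dv_{\tilde V}\,d\tilde V+C$. These integrals add up to $\Neff(\tilde V)\le\Neff(V)$, which proves \eqref{crude}.

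By monotonicity, $\int_De\,dV\le\Neff(V_1|_D)+\Neff(V_2|_D)\le2\Neff(V|_D)$. A given cube comes within distance $\delta_l$ of $S$ with probability at most $3\delta_l/r=12\cdot2^{-l}$. By \eqref{crude}, the expected contribution of the third set is at most $C2^{l(d-1)}$.

The three bounds and the choice of $l$ prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{part}]
(a) Both parts of a split cell $A$ have mass at most $(1-\gamma)\pi(A)$. We may therefore perform the splits in rounds $j=0,1,\ldots$, where round $j$ splits the cells of mass larger than $\max\{(1-\gamma)^{j+1},1/B\}$. There are at most $q_j:=(1-\gamma)^{-j-1}$ such cells. Only rounds with $(1-\gamma)^j>1/B$ are needed, so $q_j\le2B$.

Let $\Sigma_j$ be the sum of $\Neff(V|_A)$ over the cells present before round $j$. Lemma~\ref{cut} and H\"older's inequality bound the conditional expectation of $\Sigma_{j+1}-\Sigma_j$ by $Cq_j^{1/d}(2B+\Sigma_j)^{1-1/d}$. By Jensen's inequality, $u_j:=2B+\E\Sigma_j$ satisfies
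$$u_{j+1}\le u_j+Cq_j^{1/d}u_j^{1-1/d}\le\bigl(u_j^{1/d}+Cq_j^{1/d}\bigr)^d .$$
The $q_j$ grow geometrically. So the final value of $u_j$ is at most $\bigl((\Neff(V)+2B)^{1/d}+CB^{1/d}\bigr)^d$, and expanding the power gives (a).

(b) For a fixed partition, \eqref{pyth} and Lemma~\ref{loo} give
$$\Risk(f^{\mathcal P})-\Risk_n^*\le\frac Cn\,\E\Bigl[\sum_b\Neff(V^+|_{\X_b})-\Neff(V^+)\Bigr].$$
Average over the partition, apply (a) conditionally on the inputs, and use Jensen's inequality with $\E\Neff(V^+)\le Cn\Risk_n^*$.

(c) Put $h:=n^{-1/(2\nu+d)}$, so that $nh^d=h^{-2\nu}$ and $B\le h^{-d}$. Lemma~\ref{bayes} gives $\Delta\le CB^{1/d}h^{2\nu+1}$. We prove a lower bound of this order in two steps.

\emph{Step 1: nearby points remain correlated.} Fix an integer $M_0\ge2$ with the following property. If a cube is divided into $M_0^d$ equal subcubes and one point is chosen in each, then the supremum of $|p|$ over the cube is at most twice its maximum over these points, for every $p\in\Pi$. Such an $M_0$ exists because $\|\nabla p\|_\infty\le C\|p\|_\infty$ on the unit cube.

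Divide $\X$ into $\lceil M_0/h\rceil^d$ equal cubes. Let $\mathcal E$ be the event that the number of training inputs in each cube is within a factor two of its mean. This mean is of order $h^{-2\nu}$, so $\Prob(\mathcal E^c)\le Ch^{-d}\exp(-ch^{-2\nu})$.

Assume $\mathcal E$. A smooth bump $g$ of height one and radius $h$ around $x$ has $Q_{V_n}(g)\le Ch^{-2\nu}$. Hence $v_{V_n}(x)\ge c_1h^{2\nu}$ on $\X$ for a constant $c_1>0$.

Next let $Q_{V_n}(g)\le1$. Every cube then contains an input at which $|g|\le Ch^\nu$. Consider a cubic block of $M_0^d$ cubes, and apply Lemma~\ref{poly} to a ball of radius $\sqrt d\,h$ centred in it. By the choice of $M_0$, we have $|Jg|\le Ch^\nu$ on the block, and thus $|\nabla Jg|\le Ch^{\nu-1}$ there. It follows that $|g(x)-g(y)|\le Ch^{\nu-\alpha}|x-y|^\alpha$ on the block. If $\eta>0$ is a small constant, any $x,y\in\X$ with $|x-y|\le\eta h$ lie in a common block. Taking the supremum over $g$ gives
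$$v_{V_n}(x)+v_{V_n}(y)-2k_{V_n}(x,y)\le C\eta^{2\alpha}h^{2\nu}\le c_1h^{2\nu},$$
and so $k_{V_n}(x,y)\ge c_1h^{2\nu}/2$.

Let $\theta$ be the probability that $X$ and $X_1$ lie in different cells of $\mathcal P$ and satisfy $|X-X_1|\le\eta h$. By \eqref{excess},
\begin{equation}\label{lower}
\Risk(f^{\mathcal P})-\Risk_n^*\ge c\,nh^{4\nu}\bigl(\theta-\Prob(\mathcal E^c)\bigr).
\end{equation}

\emph{Step 2: every partition separates many nearby points.} Divide $\X$ into $M^d$ equal cubes with $M:=\lceil2\sqrt d/(\eta h)\rceil$. Points in the same cube or in adjacent cubes are within distance $\eta h$. Say that a cell owns a cube if it contains at least three quarters of its volume. A cube without an owner contributes at least $M^{-2d}/4$ to $\theta$, and so does a pair of adjacent cubes with different owners. We claim that there are at least $cB^{1/d}M^{d-1}$ such cubes and pairs.

If at least half of the cubes have no owner, this follows from $B\le M^d$. Otherwise let $G_b$ be the set of cubes owned by cell $b$. Then $|G_b|\le4M^d/(3B)\le M^d/2$. In the grid graph on $\{1,\ldots,M\}^d$, at least $|G|^{1-1/d}$ edges leave any set $G$ of at most $M^d/2$ vertices (Bollob\'as and Leader, 1991). Furthermore,
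$$\sum_b|G_b|^{1-1/d}\ge\frac{M^d}2\Bigl(\frac{4M^d}{3B}\Bigr)^{-1/d}\ge cB^{1/d}M^{d-1}.$$
An edge leaving $G_b$ ends in a cube with another owner or with none, and each cube has at most $2d$ edges. This proves the claim.

Consequently $\theta\ge cB^{1/d}h^{d+1}$, which exceeds $2\Prob(\mathcal E^c)$ for large $n$. Now \eqref{lower} and $nh^{2\nu+d}=1$ give the lower bound $cB^{1/d}h^{2\nu+1}$.
\end{proof}

\section{About the Mat\'ern precision operator}\label{about}

Let $0<\kappa\le2\sqrt d\,\kappa_0$, $L:=(\kappa^2-\nabla^2)^s$ and $a(g,g'):=\langle Lg,g'\rangle$. We write $\langle\omega\rangle:=(1+|\omega|^2)^{1/2}$ and $\|g\|_{H^t}:=\|\langle\cdot\rangle^t\hat g\|_{L^2}$, so that $a(g,g)\le C\|g\|_{H^s}^2$. Fix an even real function $\psi\in C_c^\infty(\R^d)$ that equals one near the origin. For $g\in H^s$, define $g_\lo$ by $\hat g_\lo:=\psi\hat g$ and put $g_\hi:=g-g_\lo$. Let $Jg\in\Pi$ be the Taylor polynomial of $g_\lo$ at the origin of degree $\lceil s\rceil-1$.

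The following estimates are standard for fixed $\kappa$. We include the proof because we need them uniformly as $\kappa\to0$.

\begin{lem}\label{operator}
Let $\zeta,\chi\in C_c^\infty(\R^d)$ with $\chi=1$ near $\supp\zeta$. The following bounds hold for $g\in H^s$, with constants that may depend on $\zeta$ and $\chi$ but not on $\kappa$.
\begin{enumerate}
\item If $g$ vanishes outside $U(0,2)$, then $\|g\|_{H^s}^2\le Ca(g,g)$.
\item We have $\|g_\hi\|_{H^s}^2\le Ca(g,g)$. For every multi-index $\beta$, both $|\partial^\beta(g_\lo-Jg)|$ and $|\partial^\beta Lg_\lo|$ are at most $C_\beta\,a(g,g)^{1/2}$ on $U(0,2)$.
\item The commutator $[L,\zeta]g:=L(\zeta g)-\zeta Lg$ satisfies $\|[L,\zeta]g\|_{H^{-s}}\le C\|g\|_{H^{s-1}}$.
\item We have $\|\zeta L((1-\chi)g)\|_{H^d}\le C\|g\|_{L^2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell(\omega):=(\kappa^2+|\omega|^2)^s$, so that $|\omega|^{2s}\le\ell(\omega)\le C\langle\omega\rangle^{2s}$.

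(a) Here $|\hat g|\le C\|g\|_{L^2}$. So a small fixed ball of frequencies around the origin carries at most half of $\|g\|_{L^2}^2$. Outside this ball, $\ell(\omega)\ge c\langle\omega\rangle^{2s}$.

(b) The first bound holds because $\hat g_\hi$ vanishes near the origin. On $\supp\psi$ we have $\ell\le C\ell^{1/2}$, and $|\omega|^{|\beta|}\le C_\beta\ell^{1/2}$ for $|\beta|\ge s$. Fourier inversion and the Cauchy--Schwarz inequality thus bound all derivatives of $Lg_\lo$ and the derivatives of $g_\lo$ of order at least $s$. Taylor's theorem bounds the lower derivatives of $g_\lo-Jg$.

(c) Since $2s>1$, we have $|\nabla\ell(\omega)|\le C\langle\omega\rangle^{2s-1}$. The mean value theorem and $\langle\omega+\omega'\rangle\le2\langle\omega\rangle\langle\omega'\rangle$ give
$$|\ell(\omega)-\ell(\omega')|\le C\langle\omega-\omega'\rangle^{3s}\langle\omega\rangle^s\langle\omega'\rangle^{s-1}.$$
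The Fourier transform of $[L,\zeta]g$ is $(2\pi)^{-d/2}\int(\ell(\omega)-\ell(\omega'))\hat\zeta(\omega-\omega')\hat g(\omega')\,d\omega'$. As $\hat\zeta$ decreases rapidly, Young's inequality proves (c).

(d) Away from the origin, the convolution kernel of $(\kappa^2-\nabla^2)^w$ is
$$G_w(y)=\frac1{\Gamma(-w)}\int_0^\infty t^{-w-1}e^{-\kappa^2t}(4\pi t)^{-d/2}e^{-|y|^2/(4t)}\,dt .$$
For $\operatorname{Re}w<0$ this follows from the Gamma integral. It extends to all complex $w$, because both sides are entire in $w$ when tested against a function in $C_c^\infty(\R^d\setminus\{0\})$. We differentiate under the integral and bound $e^{-\kappa^2t}$ by one. This gives $|\partial^\beta G_s(y)|\le C_\beta|y|^{-d-2s-|\beta|}$, which is square integrable outside any ball around the origin. The supports of $\zeta$ and $1-\chi$ have positive distance, so the Cauchy--Schwarz inequality proves (d).
\end{proof}

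\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Allison, R., Maciazek, T. and Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.
\item Bebendorf, M. and Hackbusch, W. (2003). Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numerische Mathematik}, 95, 1--28.
\item Bollob\'as, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. \emph{Combinatorica}, 11, 299--314.
\item Carratino, L., Vigogna, S., Calandriello, D. and Rosasco, L. (2021). ParK: Sound and efficient kernel ridge regression by feature space partitions. \emph{Advances in Neural Information Processing Systems}, 34.
\item Dumpert, F. (2017). Universal consistency and robustness of localized support vector machines. arXiv:1703.06528.
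\item Frederickson, G.~N. (1987). Fast algorithms for shortest paths in planar graphs, with applications. \emph{SIAM Journal on Computing}, 16, 1004--1022.
\item Hamm, T. and Steinwart, I. (2022). Intrinsic dimension adaptive partitioning for kernel methods. \emph{SIAM Journal on Mathematics of Data Science}, 4.
\item Har-Peled, S. (2011). A simple proof of the existence of a planar separator. arXiv:1105.0103.
\item Kang, M., Sch\"afer, F., Guinness, J. and Katzfuss, M. (2024). Asymptotic properties of Vecchia approximation for Gaussian processes. arXiv:2401.15813.
\item Karkulik, M. and Melenk, J.~M. (2019). $\mathcal H$-matrix approximability of inverses of discretizations of the fractional Laplacian. \emph{Advances in Computational Mathematics}, 45.
\item Meister, M. and Steinwart, I. (2016). Optimal learning rates for localized SVMs. \emph{Journal of Machine Learning Research}, 17.
\item Miller, G.~L., Teng, S.-H., Thurston, W. and Vavasis, S.~A. (1997). Separators for sphere-packings and nearest neighbor graphs. \emph{Journal of the ACM}, 44, 1--29.
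\item M\"ucke, N. (2019). Reducing training time by efficient localized kernel regression. \emph{Proceedings of AISTATS}.
\item Rasmussen, C.~E. and Williams, C.~K.~I. (2006). \emph{Gaussian Processes for Machine Learning}. MIT Press.
\item Sch\"afer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM Journal on Scientific Computing}, 43.
\item Simon, B. (2005). \emph{Trace Ideals and Their Applications} (2nd ed.). American Mathematical Society.
\item Stein, M.~L. (2002). The screening effect in kriging. \emph{Annals of Statistics}, 30, 298--323.
\item Stein, M.~L. (2011). When does the screening effect hold? \emph{Annals of Statistics}, 39, 2795--2819.
\item Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1040--1053.
\item Szab\'o, B., Hadji, A. and van der Vaart, A. (2023). Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.
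\item Tandon, R., Si, S., Ravikumar, P. and Dhillon, I. (2016). Kernel ridge regression via partitioning. arXiv:1608.01976.
\end{list}

\end{document}
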